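# The Chase without Alternative Matches – Classifying the Symmetries of Its Cores

Claude

*Autonomous unpublished manuscript*

## Abstract

The chase builds models for knowledge bases of existential rules. For deterministic rules, a chase without alternative matches yields a core (Krötzsch 2020), and even a strong core, in which every endomorphism is an automorphism (Gerlach 2026). We determine how far this conclusion can be strengthened by classifying the endomorphism monoids of such results. Consider finite knowledge bases with at most $k$ existential variables per head disjunct. For every obsolescence condition, and even with disjunctions, the endomorphisms form the inverse limit of a sequence of finite groups whose composition factors embed into $S_k$. For each $k$, a single disjunctive knowledge base realizes all of these groups under the restricted chase. Deterministic knowledge bases realize exactly those for which such a sequence is computable in the second Turing jump, and for $k\ge2$ no weaker oracle suffices. We also show that the existence of a restricted chase without alternative matches is $\Sigma^1_1$-complete, even for deterministic rules with $k=1$.

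## 1 Introduction

The chase satisfies existential rules by adding facts about fresh terms. Some of these terms may later turn out to be redundant, which is detected by an *alternative match*. We call a chase branch *clean* if it has no alternative match. The result of a clean branch can still be highly symmetric.

**Example 1.** Take the database $\{A(a)\}$ and the rule
$$A(x)\to\exists y,z.\ E(x,y)\land E(x,z)\land S(y,z)\land S(z,y)\land A(y)\land A(z).$$
The chase builds an infinite binary tree in which $S$ connects siblings. For a given $x$, only the two children of $x$, in either order, satisfy the head. Hence the chase is clean. Its result has continuum many endomorphisms, since the two subtrees can be exchanged independently at each vertex.

### 1.1 Known Guarantees for Clean Branches

Finite cores have several inequivalent generalizations to infinite structures (Bauslaugh 1995; Carral et al. 2018). Krötzsch (2020, Theorem 2) introduced alternative matches and proved that a clean branch for deterministic rules yields a *weak core*: all endomorphisms are embeddings. While formalizing this theorem in Lean, Gerlach (2026, Section 6) improved it. For deterministic rules and every *obsolescence condition*, a notion covering the Skolem and restricted chase, the result is a *strong core*: all endomorphisms are automorphisms. To our knowledge, this is the strongest guarantee known.

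### 1.2 The Room for Improvement

Gerlach's theorem says that the endomorphisms form a group, and Example 1 shows that this group need not be trivial. So which groups occur? One may also ask whether determinism is needed, and how hard it is to tell whether a clean branch exists.

The answers draw on ideas from other areas. Luks (1982) bounded the composition factors of groups acting on graphs of bounded degree by fixing one layer of vertices after another. Waterhouse (1974) realized profinite groups as Galois groups through actions on cosets. La Roche (1981) and Smith (1981) developed the theory of computable profinite groups. Encodings of infinite paths by matchings appear in the work of Aharoni, Magidor, and Shore (1992). For the chase, the analytical hierarchy is known to govern restricted termination (Carral et al. 2025).

### 1.3 Our Contribution – An Exact Classification

The *width* of a knowledge base is the largest number of existential variables in a head disjunct. A *$k$-tower* is a sequence of surjective homomorphisms of finite groups
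$$1=H_0\xleftarrow{\pi_1}H_1\xleftarrow{\pi_2}H_2\leftarrow\cdots$$
in which every composition factor of every $H_n$ embeds into the symmetric group $S_k$. We write $\emptyset'$ for the halting problem and $\emptyset''$ for its Turing jump. All knowledge bases are finite.

**Theorem 1.** *Let $k\ge1$ and let $G$ be a topological group.*

1. *$G$ is isomorphic to the endomorphism monoid of the result of a clean branch of a knowledge base of width at most $k$ if and only if $G$ is isomorphic to the limit of a $k$-tower. One knowledge base, depending only on $k$, realizes all these groups.*
2. *The knowledge base can be chosen deterministic if and only if the tower can be chosen $\emptyset''$-computable.*

*The "only if" directions hold for every obsolescence condition. The "if" directions use the restricted chase.*

For instance, the additive group of $p$-adic integers occurs at width $p$ and at no smaller width. The profinite completion of $\mathbb Z$ never occurs. Widths three and four give the same groups.

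After fixing notation (Section 2), we establish the following results and explain the main ideas in *remarks*.

- Clean branches yield strong cores with finite orbits, even for disjunctive rules (Section 3).
- For deterministic rules, $\emptyset''$ computes a tower for the group without access to the branch (Section 4).
- All groups allowed by these bounds occur, and $\emptyset''$ is necessary already at width two (Section 5).
- The existence of a clean restricted branch is $\Sigma^1_1$-complete, already for deterministic rules of width one (Section 6).

## 2 Triggers, Witnesses, and Towers

We follow Gerlach (2026). A *rule* has the form $\beta\to\bigvee_{i=1}^m\exists\vec z_i.\,\eta_i$, where $\beta$ and the $\eta_i$ are conjunctions of function-free atoms, possibly with constants. It is *deterministic* if $m=1$. Its *frontier* consists of the variables shared by body and head. A *knowledge base* $K=\langle R,D\rangle$ consists of a finite rule set and a finite set of facts over constants. Homomorphisms fix all constants.

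A *trigger* is a rule together with a ground substitution $\theta$ for its body variables. It is *loaded* for a fact set $F$ if $\theta(\beta)\subseteq F$. A *witness* for its $i$th disjunct in $F$ is a tuple $\vec u$ such that $\theta$, extended by $\vec z_i\mapsto\vec u$, maps $\eta_i$ into $F$. The trigger is *satisfied* if some disjunct has a witness. The *output* of a disjunct instantiates its existential variables by distinct Skolem terms over the frontier values. These are its *fresh terms*. We also call Skolem terms *nulls*.

An *obsolescence condition* specifies when a trigger is obsolete for $F$. Among its axioms are that obsolete triggers are satisfied, and that a trigger is obsolete once one of its outputs is contained in $F$. In the *restricted* chase, obsolete means satisfied. A trigger is *active* if it is loaded and not obsolete.

A *branch* is a sequence $D=F_0\subseteq F_1\subseteq\cdots$ in which each step adds one output of an active trigger, and each trigger is inactive from some point on. We pad finite branches by repeating their last set. The *result* is $U=\bigcup_nF_n$. We use the following facts (Gerlach 2026, Sections 4–6).

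- **(F1)** $U$ is a model of $K$, and the fresh terms of a step do not occur before that step.
- **(F2)** For deterministic rules, $U$ is *universal*: it has a homomorphism into every model of $K$.
- **(F3)** For deterministic rules, every homomorphism $F_n\to U$ extends to an endomorphism of $U$.

An *alternative match* for a step is a homomorphism from its output to $U$ that fixes the frontier values, such that some fresh term is not the image of a fresh term. Thus **a branch is clean exactly if, for every step, every witness in $U$ for the chosen disjunct is a permutation of the fresh terms.**

We will construct branches inside a prescribed model.

**Lemma 2.** *Let $M$ be a model of $K$, and let $D=F_0\subseteq F_1\subseteq\cdots$ be a finite or infinite sequence with union $M$. Suppose that each step adds a disjunct of a loaded, unsatisfied trigger, instantiated by a tuple $\vec u$ of distinct new non-constant terms. Suppose also that all witnesses for this disjunct in $M$ are permutations of $\vec u$. Then, up to renaming non-constant terms, the sequence is a clean restricted branch. For a deterministic rule with existential variables, "unsatisfied" follows from the other assumptions.*

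*Proof.* Successively rename each $\vec u$ to the fresh terms of its step. These are new because the trigger is active. Every trigger that becomes loaded is satisfied in $M$, and hence in all sufficiently late $F_n$. Cleanness is the assumption on witnesses. Finally, a witness in $F_n$ would be a witness in $M$ that avoids the new terms $\vec u$. ∎

We give the monoid $\mathrm{End}(U)$ the topology of pointwise convergence, with the set of terms discrete. The *limit* of a tower is the compact group of sequences $(h_n)\in\prod_nH_n$ with $\pi_n(h_n)=h_{n-1}$. Its finite continuous quotients are the quotients of the groups $H_n$. A tower is *$Z$-computable* if an algorithm with oracle $Z$ produces, from $n$, the multiplication table of $H_n$ and the map $\pi_n$.

## 3 Clean Branches yield Profinite Groups

Our first goal is to remove determinism from the strong core theorem and to sharpen its conclusion. If a group $G$ leaves a set $X$ invariant, $G|_X$ denotes the induced permutation group on $X$.

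**Theorem 3.** *Let $U$ be the result of a clean branch of a knowledge base of width at most $k$, for any obsolescence condition. Let $G=\mathrm{End}(U)$.*

1. *Every element of $G$ is an automorphism, and every orbit of $G$ is finite.*
2. *If $\emptyset=X_0\subseteq X_1\subseteq\cdots$ are finite invariant sets whose union is the set of nulls of $U$, then the groups $G|_{X_n}$ form a $k$-tower with limit $G$.*

Such sets $X_n$ exist by the first item. The theorem therefore gives the "only if" direction of Theorem 1(1).

*Proof.* Let $T_n$ be the set of terms of $F_n$, and let $N_n$ be the set of fresh terms of the next step. Let $G_n$ be the monoid of endomorphisms fixing $T_n$ pointwise, so $G_0=G$.

Each $h\in G_n$ fixes the frontier values of the next step. By cleanness, it permutes $N_n$. Since $T_{n+1}\setminus T_n$ consists of $N_n$ and possibly some constants, restriction gives a monoid homomorphism
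$$G_n\to\mathrm{Sym}(N_n)$$
under which the preimage of the identity is $G_{n+1}$. In particular, $h\in G_n$ implies $h^{k!}\in G_{n+1}$. So for every $h\in G$, the power $h^e$ with $e=(k!)^n$ fixes $T_n$ pointwise.

Let $s,t\in T_n$, and let $\alpha$ be any fact over $T_n$. If $h(s)=h(t)$, applying $h^{e-1}$ gives $s=t$. Also, $t=h(h^{e-1}(t))$. Finally, $h(\alpha)\in U$ implies $\alpha=h^e(\alpha)\in U$. As $n$ was arbitrary, $h$ is an automorphism.

It follows that $G_{n+1}$ is a normal subgroup of $G_n$ and that $G_n/G_{n+1}$ embeds into $S_k$. Hence $G_n$ has finite index in $G$, and all terms in $T_n$ have finite orbits.

For the second item, choose $m$ with $X_n\subseteq T_m$. The images of $G_0,\dots,G_m$ in $G|_{X_n}$ form a subnormal series ending in $1$. So each composition factor $S$ of $G|_{X_n}$ is a quotient of some subgroup $A\le S_k$. Stabilizing the points $1,\dots,k$ one after another gives a chain from $A$ to $1$ with indices at most $k$. Its image in $S$ shows that $S$ has a proper subgroup of index at most $k$. Since $S$ is simple, it acts faithfully on the cosets of that subgroup, and therefore embeds into $S_k$.

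The restriction maps between the groups $G|_{X_n}$ are surjective. A compatible sequence of their elements defines a map that agrees with some automorphism on each single fact, and is thus an endomorphism. Hence $G$ maps bijectively onto the limit. Both topologies are given by agreement on the sets $X_n$. ∎

**Remark 1.** Gerlach (2026) uses powers of an endomorphism to prove surjectivity. The same device also gives injectivity and the preservation of non-facts. This avoids (F3), and with it the need for determinism.

**Example 2.** In Example 1, let $X_n$ consist of the nulls of depth at most $n$. The resulting $2$-tower consists of the automorphism groups of the finite complete binary trees.

In contrast, take $\{A(a)\}$ with the rules
$$A(x)\to\exists y.V(y),\qquad V(x)\to\exists y.E(x,y)\land V(y),\qquad V(x)\to\exists y.E(y,x)\land V(y).$$
The restricted chase adds a two-way infinite path. The result is a strong core with group $\mathbb Z$ and an infinite orbit. Homomorphically equivalent strong cores are isomorphic. By (F2) and Theorem 3, no logically equivalent deterministic knowledge base has a clean branch.

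## 4 Deterministic Rules yield $\emptyset''$-Computable Towers

The tower above was read off the branch, which need not be computable. For deterministic rules, we can recover a tower from the knowledge base alone.

**Theorem 4.** *If the knowledge base in Theorem 3 is deterministic, then $G$ is isomorphic to the limit of a $\emptyset''$-computable $k$-tower.*

Fix such a knowledge base $K$ and a clean branch with result $U$. A *pattern* is a finite set of atoms over variables and the constants of $K$. A *match* is a homomorphism from a pattern to $U$. By (F1) and (F2), a pattern has a match exactly if $K$ entails its existential closure. This is a computably enumerable (c.e.) property, also when equalities between terms are prescribed.

A pattern is *tight* if it has a match and all its matches are injective on its terms. Tightness is decidable with $\emptyset'$, since there are only finitely many equalities to exclude. Each $F_n$, with nulls read as variables, is tight by (F3) and Theorem 3.

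A *query* $q(\vec x)$ is a pattern $Q$ with a tuple $\vec x$ of distinct variables of $Q$. Its *answers* are the images of $\vec x$ under matches. They are closed under $G$. We call $q$ a *Galois query* if:

- **(G1)** it has an answer, and each answer consists of distinct nulls;
- **(G2)** all answers have the same set $X(q)$ of entries;
- **(G3)** all answers lie in one orbit of $G$.

Then $X(q)$ is invariant. Conversely, let $\vec a$ list a finite invariant set of nulls without repetition, and let $F_n$ contain these nulls. By (F3), the query $(F_n,\vec a)$ has exactly the answers $G\vec a$. So it is a Galois query with answer $\vec a$.

**Lemma 5.** *The set of Galois queries is decidable with $\emptyset''$.*

*Proof.* Condition (G1) is decidable with $\emptyset'$. We claim that (G2) and (G3) together are equivalent to the following.

> $(*)$ For every tight pattern $P$ and all homomorphisms $u,v:Q\to P$, the tuples $u(\vec x)$ and $v(\vec x)$ have the same set of entries, and $P$ has matches $p,p'$ with $p(u(\vec x))=p'(v(\vec x))$.

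Assume (G2) and (G3), and let $p$ be a match of $P$. Then $p(u(\vec x))$ and $p(v(\vec x))$ are answers. Since $p$ is injective, (G2) gives the first assertion. By (G3), some $g\in G$ sends the second answer to the first, and we take $p'=g\circ p$.

Assume $(*)$. Any two answers come from matches $u,v$ with images in a common $F_n$. Taking $P=F_n$ gives (G2). The matches $p,p'$ extend to automorphisms by (F3) and Theorem 3, which gives (G3).

Condition $(*)$ quantifies universally over finite objects, and $\emptyset'$ decides each instance. So $\emptyset''$ decides $(*)$. ∎

*Proof of Theorem 4.* Let $q(x_1,\dots,x_m)$ be a Galois query with answer $\vec a$. Numbering $X(q)$ by $\vec a$ identifies $G|_{X(q)}$ with
$$\Gamma(q)=\{\gamma\in S_m : (a_{\gamma(1)},\dots,a_{\gamma(m)})\text{ is an answer}\}.$$
By (G3), this group does not depend on $\vec a$. Hence $\gamma\in\Gamma(q)$ exactly if $q(\vec x)\land q(x_{\gamma(1)},\dots,x_{\gamma(m)})$ has a match. Here and below, non-answer variables are renamed apart. Thus $\emptyset'$ computes $\Gamma(q)$.

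Using $\emptyset''$, list all Galois queries as $q_1,q_2,\dots$. Let $p_0$ be the empty query. Given $p_n(\vec x)$, search for a Galois query $p_{n+1}(\vec x,\vec y)$ and a tuple $\vec z$ of variables from $\vec x,\vec y$ such that
$$p_{n+1}(\vec x,\vec y)\land p_n(\vec x)\land q_{n+1}(\vec z)$$
has a match. The search succeeds: list the invariant set $X(p_n)\cup X(q_{n+1})$, starting with an answer of $p_n$, and take a Galois query for this list.

The sets $X(p_n)$ increase and exhaust the nulls. By (G3), every answer of $p_n$ extends to an answer of $p_{n+1}$, so we can number these sets compatibly. Under this numbering, their restriction maps become the maps $\Gamma(p_{n+1})\to\Gamma(p_n)$ that restrict a permutation to the initial coordinates. Theorem 3(2) completes the proof. ∎

## 5 A Rule Set for All Towers

We now prove the "if" directions of Theorem 1. There are two difficulties. First, separate rule applications tend to produce independent symmetries, as in Example 1, whereas a prescribed group requires coordinated ones. Second, rules can only enumerate their consequences, whereas the tower may need $\emptyset''$.

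### 5.1 Numerals and Rule Schemes

Start with the facts $\mathit{Zero}(0)$ and $\mathit{Num}(0)$ and the rules
$$\mathit{Num}(x)\to\exists y.\mathit{Succ}(x,y),\qquad \mathit{Succ}(x,y)\to\mathit{Num}(y).$$
They generate a chain of *numerals*, which we identify with $\mathbb N$. Each successor trigger has a unique witness, and every endomorphism fixes all numerals.

Every c.e. relation can be defined on this chain by finitely many Datalog rules, that is, deterministic rules without existential variables. Indeed, recursion equations translate into Datalog rules for the graphs of primitive recursive functions, and c.e. relations are projections of primitive recursive relations.

We may therefore use *rule schemes* whose parameters are finite objects, coded by numerals. If the permitted parameter tuples form a decidable set, a scheme becomes one rule: replace each parameter expression by a variable, and add a body atom stating that the tuple is permitted.

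### 5.2 Nodes, Ladders, and Rules

Fix $k$. A *node* is a finite sequence $\tau=((H_i,\pi_i,t_i))_{i=1}^n$ consisting of an initial part of a $k$-tower, given by tables, and arbitrary *tags* $t_i\in\mathbb N$. The nodes form a decidable tree whose root $\varepsilon$ is the empty sequence. Write $H_\tau$ for the last group of $\tau$ and $e_\tau$ for its identity. The group $H_\varepsilon$ is trivial.

Let $\tau$ be a child of $\sigma$, with last map $\pi:H_\tau\to H_\sigma$. By exhaustive search, compute a composition series
$$\ker\pi=L_0\rhd L_1\rhd\dots\rhd L_r=1\qquad(r\ge0)$$
and homomorphisms $\varphi_j:L_{j-1}\to S_k$ with kernel $L_j$. We define a *ladder* of sets $Y_0,\dots,Y_{r+1}$, each with a left action of $H_\tau$ and a distinguished $k$-tuple $b_j$. The notation $x^k$ means $k$ repetitions of $x$.

- $Y_0=H_\sigma$, with the action through $\pi$, and $b_0=e_\sigma^k$.
- For $1\le j\le r$, the set $Y_j$ is $H_\tau\times\{1,\dots,k\}$ modulo $(hl,i)\sim(h,\varphi_j(l)(i))$ for $l\in L_{j-1}$. The action is on the first component, and $b_j=([e_\tau,1],\dots,[e_\tau,k])$.
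- $Y_{r+1}=H_\tau$, with left multiplication, and $b_{r+1}=e_\tau^k$.

Put $L_{r+1}=1$ and $b_{-1}=b_0$. The definitions give two properties.

- **(L1)** For $0\le j\le r+1$, the stabilizer of the tuple $b_j$ is $L_j$.
- **(L2)** For $1\le j\le r$, the entries of $b_j$ are distinct, and $L_{j-1}$ permutes them.

Let $\Omega_\tau$ be the disjoint union of the $Y_j$, and let $\Omega_\varepsilon=H_\varepsilon$.

Add the facts $\mathit{Top}(\varepsilon,a)$ and $\mathit{Val}(\varepsilon,e_\varepsilon,a,a)$ to the database, for a new constant $a$. Informally, $\mathit{Top}(\tau,y)$ says that $y$ represents an element of $H_\tau$, and $\mathit{Val}(\tau,\omega,y,u)$ says that $u$ represents $y\omega$. The expression $\mathit{Val}(\tau,b_j,y,\vec u)$ abbreviates $k$ atoms, one per coordinate.

The following schemes range over all nodes $\sigma$ with a child $\tau$, and over $s\in\mathbb N$, $\omega\in\Omega_\tau$, $g\in H_\sigma$, and $f\in H_\tau$. Variable tuples have length $k$. In (1) we require $1\le j\le r$. In (7) and (8) we require $1\le j\le r+1$.

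$$
\begin{aligned}
&(1)&\mathit{Step}(\tau,j-1,\vec w,\vec x)&\to\exists\vec u.\ \mathit{Step}(\tau,j,\vec x,\vec u)\\
&(2)&\mathit{Step}(\tau,r,\vec w,\vec x)&\to\exists y.\ \mathit{Step}(\tau,r+1,\vec x,y^k)\land\mathit{Top}(\tau,y)\\
&(3)&\mathit{Top}(\sigma,x)&\to\exists y.\ \mathit{Top}(\tau,y)\land\mathit{Val}(\tau,e_\sigma,y,x)\land\mathit{Mark}(\tau,s,y)\\
&(4)&\mathit{Top}(\tau,y)&\to\exists u.\ \mathit{Val}(\tau,\omega,y,u)\\
&(5)&\mathit{Top}(\sigma,x)&\to\mathit{Step}(\tau,0,x^k,x^k)\\
&(6)&\mathit{Top}(\tau,y)&\to\mathit{Val}(\tau,e_\tau,y,y)\\
&(7)&\mathit{Val}(\tau,b_j,y,\vec u)\land\mathit{Step}(\tau,j,\vec x,\vec u)&\to\mathit{Val}(\tau,b_{j-1},y,\vec x)\\
&(8)&\mathit{Val}(\tau,b_{j-1},y,\vec x)\land\mathit{Val}(\tau,b_j,y,\vec u)&\to\mathit{Step}(\tau,j,\vec x,\vec u)\\
&(9)&\mathit{Val}(\tau,e_\sigma,y,x)\land\mathit{Val}(\sigma,g,x,x')&\to\mathit{Val}(\tau,g,y,x')\\
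&(10)&\mathit{Val}(\tau,f,y,y')\land\mathit{Val}(\tau,f\omega,y,u)&\to\mathit{Top}(\tau,y')\land\mathit{Val}(\tau,\omega,y',u)\\
&(11)&\mathit{Top}(\tau,y)\land\mathit{Open}(\tau,s)&\to\mathit{Mark}(\tau,s,y)
\end{aligned}
$$

It remains to supply $\mathit{Open}$. Let $O$ be a set of pairs $(\tau,s)$ with $\tau\ne\varepsilon$. If $O$ is c.e., adding a Datalog definition of $O$ gives a deterministic knowledge base $K_O$. Alternatively, adding a scheme with head $\mathit{Open}(\tau,s)\lor\mathit{Shut}(\tau,s)$, for all $\tau\ne\varepsilon$ and $s$, gives a knowledge base $K^\lor$ that depends only on $k$. Both have width $k$.

Call a node $\tau\neq\varepsilon$ *open* if $(\tau,s)\in O$ for **all** $s$.

**Remark 2.** Rule (3) demands a marked term for every $s$. At an open node, (11) puts all marks on all candidates, so the marks break no symmetry. At any other node, some mark must be introduced by (3), and it then singles out a term. In this way the group can depend on a $\Pi^0_2$ property, although the rules only enumerate $O$.

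### 5.3 The Intended Model and Its Branch

A *copy of type $\tau$* is an injection $c$ from $\Omega_\tau$ into terms other than numerals. The *root copy* sends $e_\varepsilon$ to $a$, and its facts are the two database facts about $a$. The facts of any other copy are
$$\mathit{Top}(\tau,c(h)),\qquad\mathit{Val}(\tau,\omega,c(h),c(h\omega)),\qquad\mathit{Step}(\tau,j,c(hb_{j-1}),c(hb_j))$$
for $h\in H_\tau$, $\omega\in\Omega_\tau$, and $0\le j\le r+1$.

Let $d$ be a copy of type $\sigma$, and let $\tau$ be a child of $\sigma$. To attach a copy $c$ of type $\tau$ *over* $d$, let $c$ agree with $d$ on $Y_0=H_\sigma$ and take new terms elsewhere. These new terms are the *own terms* of $c$.

Starting from the root copy, do the following for every copy $d$, of type $\sigma$, and every child $\tau$ of $\sigma$.

- If $\tau$ is open, attach one *free* copy of type $\tau$ over $d$.
- Otherwise, attach a *pinned* copy $c=c_{d,\tau,s,g}$ over $d$ for each $s$ with $(\tau,s)\notin O$ and each $g\in H_\sigma$. Its *pin* is $c(\hat g)$, where $\hat g\in H_\tau$ is a fixed preimage of $g$. Add the fact $\mathit{Mark}(\tau,s,c(\hat g))$.

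In both cases, at least one copy of type $\tau$ lies over $d$.

Let $M_O$ consist of the facts of all copies, the marks on the pins, the marks required by (11), and the *numeric facts*. The latter are the numeral chain, its Datalog consequences, and $\mathit{Open}(\tau,s)$ for $(\tau,s)\in O$. For $K^\lor$, they also include $\mathit{Shut}(\tau,s)$ for the remaining pairs.

**Lemma 6.** *For every $O$, the set $M_O$ is, up to renaming, the result of a clean restricted branch of $K^\lor$. If $O$ is c.e., the same holds for $K_O$.*

*Proof.* We verify the assumptions of Lemma 2.

*The set $M_O$ is a model.* A term $y$ with $\mathit{Top}(\tau,y)$ equals $c(h)$ for a unique copy $c$ of type $\tau$ and a unique $h\in H_\tau$. For this term,
$$\mathit{Val}(\tau,\omega,y,u)\in M_O\iff u=c(h\omega).\tag{V}$$
There are no other $\mathit{Val}$ facts. This gives (4), (6), (8), and (10). In (9), if $y=c(h)$ and $c$ lies over $d$, then $x=d(\pi(h))$ and $x'=d(\pi(h)g)=c(hg)$, as required.

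In (7), let $y=c(h)$. Then $\vec u=c(hb_j)$ consists of own terms of $c$. So the $\mathit{Step}$ fact belongs to $c$, and $\vec x=c(h'b_{j-1})$ for some $h'$ with $h'b_j=hb_j$. By (L1), $h^{-1}h'\in L_j\subseteq L_{j-1}$. Hence $\vec x=c(hb_{j-1})$.

Rules (1) and (2) are satisfied by the next $\mathit{Step}$ fact for the same copy and the same $h$. Rule (5) holds because some copy of type $\tau$ lies over each copy of type $\sigma$, and $\pi$ is surjective. For (3), let $x=d(g)$. If $(\tau,s)\in O$, then $c(\hat g)$ is a witness for any copy $c$ of type $\tau$ over $d$. Otherwise, the pin of $c_{d,\tau,s,g}$ is a witness. The remaining rules hold by definition.

*Witnesses in $M_O$.* We need three observations.

- **(W1)** Each loaded trigger of (4) has a unique witness, by (V).
- **(W2)** If $(\tau,s)\notin O$, the trigger of (3) with $x=d(g)$ has the pin of $c_{d,\tau,s,g}$ as its only witness. Indeed, only the pins of copies $c_{d',\tau,s,g'}$ carry the mark, and the $\mathit{Val}$ atom forces $d'(g')=d(g)$.
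- **(W3)** Let $c$ be a free copy of type $\tau$ over $d$, and let $1\le j\le r+1$. Every fact $\mathit{Step}(\tau,j,c(b_{j-1}),\vec u)$ belongs to $c$. For $j\ge2$, this is because $c(b_{j-1})$ consists of own terms. For $j=1$, it is because $c$ is the only copy of type $\tau$ over $d$. By (L1), $\vec u=c(lb_j)$ with $l\in L_{j-1}$. For $j\le r$, this is a permutation of $c(b_j)$ by (L2). For $j=r+1$, it equals $c(b_j)$.

*Deriving one copy.* Let $c$ lie over $d$. Suppose that the facts of $d$ and the required numeric facts are present, but no own term of $c$ is. We skip Datalog applications that add nothing. First apply (5) to all terms $d(g)$ with $g\in H_\sigma$.

If $c$ is free, create $c(b_1),\dots,c(b_r)$ by (1), starting from $c(b_0)$. Then create $y=c(e_\tau)$ by (2). These steps meet the witness condition by (W3). Now apply (6), followed by (7) for $j=r+1,\dots,1$. This gives $\mathit{Val}(\tau,b_j,y,c(b_j))$ for $0\le j\le r+1$.

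If $c$ is pinned, create its pin $y$ by (3), which meets the witness condition by (W2). Then apply (6).

In either case, write $y=c(h)$. Rule (9) gives $\mathit{Val}(\tau,\omega,y,c(h\omega))$ for all $\omega\in Y_0$. At this point, this fact is present for every $\omega$ such that the term $c(h\omega)$ already exists. Create the remaining terms $c(h\omega)$ one by one with (4), using (W1). Then (10) gives all $\mathit{Top}$ and $\mathit{Val}$ facts of $c$, and (8) gives its remaining $\mathit{Step}$ facts.

*Scheduling.* There are countably many numeric facts, copies, and marks required by (11). Each can be derived in finitely many steps, including its prerequisites. Enumerate them and derive each in turn, choosing the disjuncts in $K^\lor$ according to $O$. The union is $M_O$, so Lemma 2 applies. ∎

**Example 3.** Let $k=2$, and let $\pi$ be the map $\mathbb Z/4\to\mathbb Z/2$. Then $r=1$, and $Y_1$ consists of two pairs, one over each element of $\mathbb Z/2$. For a free copy, the branch creates only the first pair by (1). It names an ordering of that pair by (2) and creates the second pair from this name by (4). Rule (8) then satisfies the other trigger of (1) before it is applied. Unlike in Example 1, the two pairs cannot be swapped independently.

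### 5.4 The Symmetries of the Model

**Lemma 7.** *Suppose that the open nodes are exactly the non-root nodes $\tau_1,\tau_2,\dots$ of one infinite path. Then $\mathrm{End}(M_O)$ is isomorphic, as a topological group, to the limit of the tower along this path.*

*Proof.* Let $\tau_0=\varepsilon$. By induction, there is exactly one copy $c_n$ of type $\tau_n$. All other copies are pinned.

An endomorphism $\alpha$ fixes the numerals. Hence $\alpha(c_n(e_{\tau_n}))=c_n(h_n)$ for some $h_n\in H_{\tau_n}$. By (V),
$$\alpha(c_n(\omega))=c_n(h_n\omega)\qquad\text{for all }\omega\in\Omega_{\tau_n}.$$
Taking $\omega=e_{\tau_{n-1}}$ shows $\pi_n(h_n)=h_{n-1}$. So $\alpha\mapsto(h_n)$ is a continuous homomorphism into the limit. Its domain is a compact group by Lemma 6 and Theorem 3. It therefore suffices to prove bijectivity.

Suppose that all $h_n$ are identities. Then $\alpha$ fixes every $c_n$ pointwise. If $\alpha$ fixes a copy $d$ pointwise, it fixes the pin of each pinned copy over $d$ by (W2). By (V), it then fixes that entire copy. Induction on depth shows that $\alpha$ is the identity.

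Conversely, let $(h_n)$ be in the limit. To each copy $c$, of type $\tau$, we assign a copy $c^*$ of the same type and an element $m_c\in H_\tau$. Put $c_n^*=c_n$ and $m_{c_n}=h_n$. For $c=c_{d,\tau,s,g}$, recursively put
$$g'=m_dg,\qquad c^*=c_{d^*,\tau,s,g'},\qquad m_c=\widehat{g'}\,\hat g^{-1}.$$
Whenever $c$ lies over $d$, the copy $c^*$ lies over $d^*$ and $\pi(m_c)=m_d$. Thus $\alpha(c(\omega))=c^*(m_c\omega)$ is well defined on shared terms. Let $\alpha$ fix the numerals.

This map sends the facts of $c$ indexed by $h$ to those of $c^*$ indexed by $m_ch$. It sends each pin to a pin with the same mark, and it preserves the marks required by (11). So it is an endomorphism that induces $(h_n)$. ∎

### 5.5 Selecting the Path

*Proof of Theorem 1.* Theorems 3 and 4 give the "only if" directions.

Given any $k$-tower, choose all tags to be $0$. Let $O$ consist of all pairs $(\tau,s)$ with $\tau$ a non-root node on the resulting path. By Lemmas 6 and 7, a clean branch of $K^\lor$ realizes the limit. This proves (1).

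For (2), let the tower be $\emptyset''$-computable. Every $\Pi^0_2$ set has the form $\{\tau:\forall s.\,(\tau,s)\in O\}$ with $O$ c.e. So it suffices to choose tags that make the set of non-root nodes on the path $\Pi^0_2$, and then to use $K_O$. We do this by the standard method of recording oracle answers with least counterexamples.

Let $A=\{m:\forall s.\,(m,s)\in W\}$ be $\Pi^0_2$-complete, with $W$ c.e. Put $v(m)=0$ for $m\in A$. Otherwise put $v(m)=s+1$, where $s$ is least with $(m,s)\notin W$. The graph of $v$ is $\Pi^0_2$: the condition $v(m)=0$ is $\Pi^0_2$, and $v(m)=s+1$ is a conjunction of a c.e. and a co-c.e. condition.

Fix a machine that computes the tower with oracle $A$. Let the tag $t_i$ be the code of the list of pairs $(m,v(m))$ for the oracle queries $m$ made on input $i$, in order. A node $((H_i',\pi_i',t_i'))_{i=1}^n$ lies on the resulting path exactly if the following hold for all $i\le n$.

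- The tag $t_i'$ codes a list of pairs $(m,w)$. Answered according to this list, with $w=0$ meaning "yes", the machine on input $i$ makes exactly the listed queries and outputs $(H_i',\pi_i')$.
- Every listed pair satisfies $v(m)=w$.

The first condition is c.e. and the second is $\Pi^0_2$. Hence the path is $\Pi^0_2$, as required. ∎

**Corollary 8.** *Some deterministic knowledge base of width two has a clean restricted branch whose endomorphism group is the limit of a $Z$-computable tower if and only if $Z$ computes $\emptyset''$.*

*Proof.* Let $B=\{2m+4:m\in\emptyset''\}\cup\{2m+5:m\notin\emptyset''\}$. Let $G=\prod_{n\in B}Q_{2^n}$, where $Q_{2^n}$ is the generalized quaternion group of order $2^n$. The initial subproducts form a $\emptyset''$-computable $2$-tower, so Theorem 1 realizes $G$.

We use two elementary facts. Every non-abelian subgroup of $Q_{2^n}$ contains its own centralizer, which is the center of order two. Every proper quotient of $Q_{2^n}$ is dihedral or abelian.

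Suppose that $Q_{2^n}$ is a continuous quotient of $G$. It is then generated by pairwise commuting images of finitely many factors. One of these images is non-abelian and therefore contains all the others. So $Q_{2^n}$ is a quotient of a single factor, which forces $n\in B$. Conversely, each factor is a continuous quotient.

A $Z$-computable tower for $G$ lets $Z$ enumerate the finite continuous quotients of $G$, and hence $B$. So $Z$ enumerates both $\emptyset''$ and its complement. ∎

## 6 Clean Branches and Infinite Paths

We turn from the conclusion of the strong core theorem to its hypothesis. Call a fact set *rigid* if the identity is its only endomorphism.

**Theorem 9.** *The existence of a clean restricted branch for a given knowledge base is $\Sigma^1_1$-complete. Hardness holds for deterministic knowledge bases that have a rigid universal model, under either of these restrictions:*

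1. *the width is one;*
2. *the width is two and every head is a single atom.*

*In both cases, some such knowledge base has a clean restricted branch but no hyperarithmetical one.*

*Proof.* Being a clean restricted branch is an arithmetical property of a sequence of steps. This gives membership.

We use two classical results of Kleene (see Rogers 1967, Chapter 16). The existence of an infinite path in a primitive recursive tree $T\subseteq\mathbb N^{<\mathbb N}$ is $\Sigma^1_1$-complete. Moreover, some such tree has an infinite path but no hyperarithmetical one. We may assume that $T$ has a non-root node.

Write $\tau^-$ for the parent of $\tau$. As in Section 5.1, define $\mathit{Edge}$ to consist of $(\tau,\tau)$ and $(\tau,\tau^-)$ for all non-root $\tau\in T$. For the first restriction, add
$$\mathit{Edge}(x,y)\to\exists u.\ \mathit{Own}(x,u)\land\mathit{Hit}(y).$$
Let $M$ consist of the numeric facts, the facts $\mathit{Hit}(\sigma)$ for all $\sigma\in T$, and one fact $\mathit{Own}(\tau,u_\tau)$ with its own null $u_\tau$ for each non-root $\tau$. This is a rigid model. It maps into any model by following a successor chain and choosing a witness for each $u_\tau$.

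Suppose that there is a clean branch. Call an edge *selected* if its trigger is applied. At most one of $(\tau,\tau)$ and $(\tau,\tau^-)$ is selected, since otherwise the null of one application is an additional witness for the other. Every $\sigma\in T$ is the second component of a selected edge, because the result contains $\mathit{Hit}(\sigma)$.

In particular, $(\tau_1,\varepsilon)$ is selected for some child $\tau_1$ of the root. Then $(\tau_1,\tau_1)$ is not selected, so $(\tau_2,\tau_1)$ is selected for some child $\tau_2$ of $\tau_1$. Continuing gives an infinite path, computable from the branch.

Conversely, given an infinite path, select $(\tau,\tau^-)$ for its non-root nodes and $(\tau,\tau)$ for all nodes off the path. Each non-root node is the first component of exactly one selected edge. Each node is the second component of exactly one. Applying these triggers, interleaved with the numeric rules, derives $M$ with unique witnesses. By Lemma 2, this is a clean branch.

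For the second restriction, replace the added rule by
$$
\begin{aligned}
\mathit{Edge}(x,y)&\to\exists u,v.\ \mathit{Both}(x,y,u,v),\\
\mathit{Both}(x,y,u,v)&\to\mathit{Own}(x,u),\\
\mathit{Both}(x,y,u,v)&\to\mathit{Hit}(y,v),\\
\mathit{Edge}(x,y)\land\mathit{Own}(x,u)\land\mathit{Hit}(y,v)&\to\mathit{Both}(x,y,u,v).
\end{aligned}
$$
The rigid universal model now has facts $\mathit{Hit}(\sigma,v_\sigma)$ with distinct nulls $v_\sigma$, and $\mathit{Both}(\tau,\sigma,u_\tau,v_\sigma)$ for each edge. If two selected edges share their first component and introduce $(u,v)$ and $(u',v')$, the last rule makes $(u',v)$ a witness for the first. This is an alternative match. As before, every node must be the second component of a selected edge, so a clean branch computes an infinite path. Conversely, the selection obtained from a path introduces each $u_\tau$ and each $v_\sigma$ exactly once, and the Datalog rules derive the remaining facts. Lemma 2 applies again.

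Both claims now follow from Kleene's results. ∎

**Remark 3.** In these examples the core is explicitly known. The whole difficulty lies in choosing the triggers that reach it. This is also why the proof of Theorem 4 has to work with queries: the oracle $\emptyset''$ may be unable to compute any clean branch.

## 7 Concluding Remarks

The strong core theorem holds for disjunctive rules, and its conclusion can be strengthened to a profinite group whose composition factors are bounded by the width. For deterministic rules, this group has a $\emptyset''$-computable tower. By Theorem 1, no further property of the endomorphism monoid, as a topological monoid, follows from these hypotheses. By Theorem 9, no arithmetical condition characterizes the knowledge bases that have a clean restricted branch.

Our constructions rely on choosing the order of rule applications. We leave open which groups occur if the clean branch must be computable, or if all restricted branches must be clean. The proofs have not been machine-checked. Theorem 3(1) is a natural first candidate for formalization, since its strong core part needs only the definition of a branch and powers of endomorphisms.
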